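# The Price of Exploration in Action Space for Noise-Free Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration in action space is expected to pay for the number of actions and not for the number of parameters. We determine what it must pay in online linear regression with noise-free targets and with features and weights in the unit ball. The learner sees the features of all $m$ outputs, acts, and is told only its mean squared error. Supervised learning has total loss at most 1 here. We show that the minimax total loss over $T$ rounds in dimension $d$ is $\min\{m^{1/3},d^{1/4},T^{1/4}\}$, up to a factor $O(\log 2mT)$. For one output and adaptively chosen features, it is $\Theta(\log n/\log\log n)$, where $n=\min\{d,T\}$. For features fixed in advance, it is still $\Omega(\log\log n)$. Thus the worst-case dependence on the number of actions is only a cube root, while no bound can be free of both $d$ and $T$.

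## I. Introduction

Vemula, Sun and Bagnell [1], [2] proposed a rule for choosing between two kinds of random search. Perturbing parameters should cost more as the parameter dimension $d$ grows. Perturbing actions should be "input-dimension free", and should instead cost more as the product of action dimension and horizon grows.

Their main theoretical evidence comes from online linear regression. There, the one-point gradient estimator of [3], applied to the action, has regret $O(T^{3/4})$ in every input dimension. They note an additional square-root dependence on the number of outputs [2]. These are upper bounds for one algorithm, so they leave open which dependences are necessary.

The regression experiments in [1] use almost noise-free targets. Without noise, supervised gradient descent has bounded total loss [4], and general bandit results are far from tight. The upper bound of [5] grows as $d^{3/2}\sqrt T$, and the lower bounds of [6], [7] rely on noisy evaluations. Werfel, Xie and Seung [8] found that perturbing outputs slows learning in proportion to their number, but they studied a fixed update rule on random inputs.

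The closest result is due to Doron-Arad, Mehalel and Mossel [9]. They prove that realizable online regression of two ReLUs incurs loss $\Omega(\log d)$, by repeatedly merging groups of coordinates. We also use this merging idea. In their problem, however, the label is revealed whatever the learner predicts. In ours the action determines the measurement, and one well-placed action can reveal the sign that the adversary needs to hide.

In this paper we prove lower bounds for all action space algorithms on noise-free regression. We match them, up to a constant for one output with adaptive features and up to a logarithm in general.

## II. The Structure of the Feedback

A vector $w_*\in\mathbb R^d$ with $\|w_*\|\le1$ is fixed and unknown. In round $t$, the learner sees $X_t\in\mathbb R^{m\times d}$, whose rows have Euclidean norm at most 1. It plays any $a_t\in\mathbb R^m$, possibly at random, and observes exactly
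$$\ell_t=\tfrac1m\|a_t-X_tw_*\|^2 .$$
Since $w_*$ has zero loss, regret equals total loss.

Let $R(m,d,T)$ be the minimax value of $\mathbb E\sum_{t\le T}\ell_t$ when $X_t$ may depend on $w_*$ and on earlier actions. Let $R^{\rm obl}\le R$ be the value when the features are fixed before play. We always have $R^{\rm obl}\ge1$: take all rows equal to $e_1$ and $w_*=\pm e_1$.

For $m=1$, this is the action space model of [1] with noise-free targets. For $m=pH$, it describes an episode of $H$ actions of dimension $p$ in which only the average cost is reported. The policy Jacobian $X_t$ is known at the start of the episode. We do not treat states that react to actions within an episode.

The learner knows the Jacobian and sees exact values, so one may ask: *why should it do worse than a supervised learner?* The observed loss mixes the size of the residual with its direction. Extracting the direction requires knowing the size, and the adversary can keep the size uncertain.

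## III. Results

### A. Linear Regression

For $n=\min\{d,T\}\ge16$, Theorem A.2 gives
$$R(1,d,T)=\Theta\!\left(\frac{\log n}{\log\log n}\right),\qquad R^{\rm obl}(1,d,T)=\Omega(\log\log n).$$

Against adaptive features in unrestricted dimension, reaching average loss $\epsilon$ therefore takes
$$\Theta\!\left(\frac1\epsilon\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
samples. This is how far the $O(\epsilon^{-4})$ bound of [1] can be improved on noise-free targets. The supervised rate $O(1/\epsilon)$ is unattainable without dependence on $d$, even for features fixed in advance.

The adversary hides each nonzero target among many zero targets. Finding its size is free, but finding its sign requires costly perturbations on the decoys. Directions whose signs are still unknown are then merged and used again.

### B. Multivariate Regression

Let $\Gamma=\min\{m^{1/3},d^{1/4},T^{1/4}\}$. Theorem B.1 gives, for all $m,d,T$,
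$$c\,\Gamma\le R^{\rm obl}(m,d,T)\le R(m,d,T)\le C\,\Gamma\log(2mT).$$
Here and below, $c$, $C$ in theorem statements and all constants in asymptotic notation are universal. Up to the logarithm, additional outputs stop mattering once $m$ reaches $\min\{d,T\}^{3/4}$.

The following calculation explains the exponent. The adversary spends half of the squared norm of $w_*$ on $k\approx m$ unknown signs, which cost about $1/k$ per round until they are learned. It spends the other half on fresh coordinates, which blur the loss by about $1/N$ for $N$ rounds. Each round then reveals about $N^2/k^3$ bits. Learning $k$ bits takes $N\approx k^{4/3}$ rounds and costs $k^{1/3}$.

The matching algorithm learns a baseline for the loss, in the sense of REINFORCE [10]. It uses matrix exponentiated gradient updates [11] with a second-order correction [12]. It attains $O(\min\{m^{1/3},T^{1/4}\}\log 2d)$ using standard matrix computations. Attaining the $d^{1/4}$ term adds an exponential-time halving step [13].

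### C. Parameter Space and Resets

Appendix C records three standard comparisons, valid for every $m$.

- With labels revealed, the minimax total loss is exactly 1.
- With two evaluations of each loss, as in [14], it is $O(1)$. The ability to reset therefore removes both of our lower bounds.
- With features hidden and queried parameters of norm at most 2, it is $\Omega(\min\{d,T\})$.

In the worst case for this model, bounded black-box search thus does not catch up as $m$ passes $d$.

## IV. Conclusion

For noise-free regression with bounded features and weights, the rule of [1] changes in two ways. The optimal loss grows as the cube root of the number of actions, until it saturates. The input dimension has a small but unavoidable effect. These statements concern worst-case loss, so they do not exclude a larger slowdown relative to supervised learning on a particular instance.

Two questions remain open. One is the gap between $\log\log n$ and $\log n/\log\log n$ for one output with features fixed in advance. The other is the rate when states react within an episode.

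## References

[1] A. Vemula, W. Sun, J. A. Bagnell. Exploration in action space. arXiv:2004.00500, 2020.

[2] A. Vemula, W. Sun, J. A. Bagnell. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. AISTATS, 2019.

[3] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

[4] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.

[5] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[6] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[7] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

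[8] J. Werfel, X. Xie, H. S. Seung. Learning curves for stochastic gradient descent in linear feedforward networks. Neural Computation, 2005.

[9] I. Doron-Arad, I. Mehalel, E. Mossel. Online realizable regression and applications for ReLU networks. COLT, 2026. arXiv:2602.19172.

[10] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.

[11] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.

[12] J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[14] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.

## Appendix

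### A. Detailed Algorithm and Analysis for One Output

We first describe an update shared by both algorithms. In all upper bounds, we divide $X_t$ and $a_t$ by $\sqrt m$ and drop the index $t$. Then $\ell=\|a-Xw_*\|^2$, and $G=X^\top X$ has trace at most 1. If $X=0$, we play $0$ and ignore the round.

Fix $K\ge4$ and $\beta\ge1$, and let $n=\min\{d,mT\}$. The learner keeps a vector $\mu$ and a matrix $M$, initially $0$ and $(K+\beta^{-1}\ln n)I$. It plays $a=X\mu+\delta$ for a perturbation $\delta$. Write
$$u=w_*-\mu,\qquad r=Xu,\qquad \Sigma=\tfrac4\beta e^{-\beta(M-KI)},\qquad s^2=\operatorname{tr}(G\Sigma).$$
Then $\ell=\|\delta-r\|^2$. The learner knows $s^2$ and uses it as a guess for $\|r\|^2$.

**Update$(c,N)$.** Here $c$ is real, and $N\succeq-I$ is a polynomial in $G$ without constant term.

1. Set $M\leftarrow M+N$, and then $\mu\leftarrow\mu+cM^{-1}X^\top\delta$.
2. Project $\mu$ onto the unit ball in the norm defined by $M$.
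3. Raise to $K$ every eigenvalue of $M$ that is below $K$.

Each round thus starts with $M\succeq KI$, $\|u\|\le2$ and $s\le2$. Define the *gain* of a round as the decrease of
$$\Phi=u^\top Mu+\operatorname{tr}\Sigma .$$

**Lemma A.1.** *On every run, the total gain is at most $K+(\ln n+4)/\beta$. The gain of Update$(c,N)$ is at least*
$$2c\,\delta^\top r-u^\top Nu-c^2\,\delta^\top X(M+N)^{-1}X^\top\delta+\operatorname{tr}\!\big(\Sigma(I-e^{-\beta N})\big).\tag{1}$$

*Proof.* Initially $\Phi\le K+\beta^{-1}\ln n+4d/(\beta n)$. The matrix $M$ never changes on the orthogonal complement of all feature rows, which has dimension at least $d-n$. So the final $\Phi$ is at least $4(d-n)/(\beta n)$. This proves the first claim.

Step 1 gains at least (1), by expanding the quadratic and applying the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. Step 2 cannot increase $u^\top Mu$. In step 3, raising an eigenvalue by $\Delta$ adds at most $4\Delta$ to $u^\top Mu$ and removes $\frac4\beta(e^{\beta\Delta}-1)\ge4\Delta$ from $\operatorname{tr}\Sigma$. ∎

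**Algorithm 1 (one output).** Set $K=4+\sqrt{\ln n}$ and $\beta=\ln K$. In each round:

1. With probability $1-1/K$, use $\delta=0$. Set $c=1$ if $\ell\le s^2/4$, set $c=-1$ if $\ell\ge2Ks^2$, and otherwise set $c=0$.
2. With the remaining probability, use $\delta=\pm\sqrt{2K}\,s$ with a uniform sign. Set $c=K\max\{\delta^2-\ell,0\}/(2\delta^2)$.
3. Call Update$(c,cG)$.

**Theorem A.2.** *In the noise-free model of Section II, let $n=\min\{d,T\}\ge16$. Then*
$$R(1,d,T)=\Theta(\log n/\log\log n),\qquad R^{\rm obl}(1,d,T)=\Omega(\log\log n).$$
*Algorithm 1 attains the upper bound. Both lower bounds also hold for every $m\ge1$.*

*Proof.* **Upper bound.** Since $0\preceq G\preceq I$, convexity gives $e^{-\beta cG}\preceq I+(K^{-c}-1)G$. Also, $c\ge0$ whenever $\delta\ne0$. By (1), the gain is at least
$$c(\delta^2-\ell)-c^2\delta^2/K+(1-K^{-c})s^2 .$$
This is nonnegative for every choice the algorithm makes. The expected loss of the round is $r^2+2s^2$. There are three cases.

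- If $r^2\le s^2/4$, then with probability at least $3/4$ the gain is at least $(1-1/K)s^2-r^2\ge s^2/2$.
- If $r^2\ge2Ks^2$, then with probability at least $3/4$ the gain is at least $r^2-Ks^2\ge r^2/2$.
- Otherwise, with probability $1/(2K)$, the perturbation has the sign of $r$ and $|\delta|>|r|$. Then $\delta^2-\ell\ge\delta r$, so the gain is at least $K(\delta^2-\ell)^2/(4\delta^2)\ge Kr^2/4$. In this case the expected loss is at most $9r^2$.

In each case the expected loss is at most 72 times the expected gain. By Lemma A.1, the expected total loss is at most
$$72\left(K+\frac{\ln n+4}{\ln K}\right)=O\!\left(\frac{\log n}{\log\log n}\right).$$

**Lower bounds: one block.** For $m>1$, repeat the same row $m$ times. The loss is then the squared error of the average action plus a nonnegative term known to the learner. So it suffices to take $m=1$. We use a random instance, and may therefore assume that the learner is deterministic with finite expected total loss $\mathcal L$.

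Fix an integer $Q\ge1$ and put $\gamma=Q^{-1/2}$. Call $(w_*^\top v)^2$ the *mass* of a unit vector $v$.

A *block* has a size $B$, which is a power of two, and an amplitude $\rho$. Its inputs are orthonormal vectors $v_1,\dots,v_B$ with $w_*^\top v_i=\sigma_i\rho/\sqrt B$, where $\sigma_i=\pm1$. It has its own coordinate vectors $f_1,\dots,f_B$, used nowhere else. It also has its own independent uniform variables, drawn before play:
$$J\in\{1,\dots,B\},\qquad S\in\{\pm1\},\qquad \xi\in[0,\gamma\rho].$$
We set $w_*^\top f_j=S\xi\,\mathbf 1\{j=J\}$. For a $B\times B$ Hadamard matrix $A$, define
$$\eta_i=SA_{Ji}\sigma_i,\qquad h_j=B^{-1/2}\sum_iA_{ji}\eta_iv_i .$$
Orthogonality of the rows of $A$ gives $w_*^\top h_j=S\rho\,\mathbf 1\{j=J\}$.

The block presents the unit vectors $(h_j+f_j)/\sqrt2$ for $j=1,\dots,B$. Its *output* is $h_J$, whose mass $\rho^2$ equals the total input mass. Writing the $j$th action as $b_j/\sqrt2$, the $j$th loss is
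$$\tfrac12\big(b_j-S(\rho+\xi)\mathbf 1\{j=J\}\big)^2 .$$
Let $D=|b_J-S(\rho+\xi)|$. Call the block *safe* if
$$\rho+|b_J|\le D\le(1+\gamma)\rho-|b_J|,\tag{2}$$
and *exposed* otherwise.

Let $\mathcal F$ consist of the history and the values $(\eta,J,D)$ of completed blocks. Call an $\mathcal F$-measurable pool of orthonormal vectors *hidden* if, given $\mathcal F$, the signs of their inner products with $w_*$ and the variables of unused blocks are all independent and uniform.

*Claim.* Suppose the inputs come from a hidden pool. Remove them, and add the output if the block is safe. Then the new pool is hidden. Moreover, given $\mathcal F$, the block's expected loss $L$ and exposure probability $p$ satisfy
$$L\ge\rho^2/2,\qquad \rho^2p\le\frac{3L}{\gamma B^{1/4}}.\tag{3}$$

To prove the claim, note that the $\sigma_i$ are uniform. Hence $\eta$ is independent of $(J,S,\xi)$, the other signs in the pool, and the other unused variables. Condition on $\mathcal F$ and $\eta$. The features are now fixed, and the transcript of the block is a function of $(J,D)$.

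Let $\bar b_j$ be the value that $b_j$ takes when all earlier targets in the block are zero. Then $b_j=\bar b_j$ for $j\le J$.

Now condition also on $J$. If $|b_J|>\gamma\rho/2$, the block is exposed. Otherwise $D=\rho+\xi-Sb_J$. For either value of $S$, this is uniform on an interval of length $\gamma\rho$ that contains the interval (2). So $S$ remains uniform given any safe value of $D$, and the new pool is hidden. In both cases, the exposure probability is at most $2|\bar b_J|/(\gamma\rho)$.

Let $Y=\sum_j\frac{B-j+1}{B}\bar b_j^2$. Count the loss up to round $J$. The cross term vanishes on averaging over $S$, so
$$L\ge\tfrac12(\rho^2+Y)\ge\rho\sqrt Y .$$
By Cauchy–Schwarz and $\sum_{j\le B}1/j\le2\sqrt B$,
$$p\le\frac{2}{\gamma\rho B}\sum_j|\bar b_j|\le\frac{2\sqrt{2Y}}{\gamma\rho B^{1/4}} .$$
These two inequalities prove (3).

**Adaptive features.** Let $B$ be the least power of two that is at least $81Q^6$, so that (3) gives $\rho^2p\le L/Q$. Start with a pool of $N_0=8B^Q$ coordinate vectors, on which $w_*$ has independent uniform values $\pm(2N_0)^{-1/2}$. Their total mass is $1/2$.

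For each level $j=1,\dots,Q$, reserve $N_0/B^j$ blocks with $\rho_j^2=B^j/(2N_0)$. Set all unassigned coordinates of $w_*$ to zero. Then
$$\|w_*\|^2\le\tfrac12+Q\gamma^2/2=1,$$
and at most $3N_0$ coordinates and $2N_0$ rounds are needed. Any remaining rounds use zero features.

At level $j$, split the pool into groups of $B$, discard the remainder, and run one block per group. The safe outputs form the next pool.

The discarded remainders have total mass at most $\sum_j\rho_j^2\le1/8$. By (3), the exposed outputs have expected total mass at most $\mathcal L/Q$. So the blocks at each level have expected total mass at least $3/8-\mathcal L/Q$. The first part of (3) now gives
$$\mathcal L\ge\frac Q2\left(\frac38-\frac{\mathcal L}Q\right),\qquad\text{hence}\qquad \mathcal L\ge Q/8 .$$
Since $\log N_0=O(Q\log 2Q)$, for large $n$ we can take $Q=\Omega(\log n/\log\log n)$.

**Features fixed in advance.** Now pass on every output, safe or not, so that the features do not depend on the actions. Level $j$ has $N_j$ blocks of size $B_j$, with $\rho_j^2=1/(2N_j)$. Here $N_Q=1$ and $N_{j-1}=N_jB_j$, where $B_j$ is the least power of two that is at least $(6Q^{3/2}N_j)^4$. The initial pool, the norm bound, and the counts of coordinates and rounds are as before, with this new $N_0$.

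Until the first exposure, the pool is hidden and (3) gives $p\le L/Q$. Summing over blocks, an exposure occurs with probability at most $\mathcal L/Q$. Each level has mass $1/2$, so
$$\mathcal L\ge\frac Q4\left(1-\frac{\mathcal L}Q\right),\qquad\text{hence}\qquad\mathcal L\ge Q/5 .$$
Since $N_{j-1}\le2\cdot6^4Q^6N_j^5$, we have $\log N_0=O(5^Q\log 2Q)$. For large $n$ this allows $Q=\Omega(\log\log n)$. For bounded $n$, both lower bounds follow from $R^{\rm obl}\ge1$. ∎

### B. Analysis for Many Outputs

We use the update of Appendix A with $\beta=1$ and $K=144+\ln n$, where $n=\min\{d,mT\}$. The total gain is then at most $2K$. For an integer $k\ge K$, set
$$\tau=\tfrac12(K/k)^{1/3},\qquad\alpha=\tau/40,\qquad\kappa=1/32 .$$

Let $(v_i)$ be an orthonormal eigenbasis of $G$. Let $(p_i)$ be an orthonormal eigenbasis of $XX^\top$, in order of decreasing eigenvalue. Let $\sigma_i$ be fresh uniform signs, and let $[y]_b$ denote $y$ clipped to $[-b,b]$. After acting, the learner can compute
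$$z=s^2+\|\delta\|^2-\ell=z_0+Z,\qquad\text{where}\quad z_0=s^2-\|r\|^2,\quad Z=2\delta^\top r .$$

Finally, put $\omega=1/(45T\sqrt m)$. Initialize $V$ to an $\omega$-net of the unit ball with at most $(3/\omega)^d$ points.

**Algorithm 2 (many outputs).** In each round, make one of the following moves, chosen uniformly.

1. Use $\delta=0$ and $c=\kappa\operatorname{sign}z$. Call Update$(c,cG+c^2G^2)$.
2. Use $\delta=sX\sum_i\sigma_iv_i$ and $c=[z/(4s^2)]_\kappa$. Call Update$(c,cG+c^2G^2)$.
3. Use $\delta=sk^{-1/2}\sum_{i\le\min\{k,m\}}\sigma_ip_i$ and $c=\alpha k[z/s^2]_{2\tau}$. Call Update$(c,0)$.
4. Use $\delta=sm^{-1/2}(\sigma_1,\dots,\sigma_m)$. Delete every $w\in V$ with $\big|\|a-Xw\|^2-\ell\big|>9\omega$.
5. Draw $w$ uniformly from $V$. Use $\delta=X(w-\mu)$ if its norm is at most $2s$, and $\delta=0$ otherwise. If $\ell\le\|\delta\|^2/4$, call Update$(1,0)$.

**Theorem B.1.** *In the noise-free model of Section II, let $\Gamma=\min\{m^{1/3},d^{1/4},T^{1/4}\}$. For all $m,d,T\ge1$,*
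$$R^{\rm obl}(m,d,T)=\Omega(\Gamma),\qquad R(m,d,T)=O(\Gamma\log 2mT).$$
*For a suitable $k$, Algorithm 2 attains the upper bound. Choosing uniformly among moves 1–3 alone, again with a suitable $k$, gives expected total loss $O(\min\{m^{1/3},T^{1/4}\}\log 2d)$.*

*Proof.* **Lower bound.** We use an Assouad-type argument in which informative actions are costly, as in [6]. Here the noise must come from $w_*$ itself. We work in the scaling of Section II.

Since $R^{\rm obl}\ge1$, we may assume that $\Gamma$ is large. In this part of the proof, put
$$k=7\lfloor\Gamma^3/14\rfloor,\qquad N=\lfloor k^{4/3}/200\rfloor,\qquad q=\lfloor m/(2k)\rfloor .$$
Then $N\le T$, $k+7N\le d$ and $1/4\le qk/m\le1/2$.

In round $t\le N$, the rows are $q$ copies of each of $e_1,\dots,e_k$, together with $qk/7$ copies of each of seven coordinate vectors used only in that round. All other rows, and all later rounds, are zero. Let
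$$w_*=(\theta,y_1,\dots,y_N,0),$$
where $\theta$ is uniform on $\{\pm(2k)^{-1/2}\}^k$ and the $y_t\sim\mathcal N(0,I_7/(56N))$ are independent. By Markov's inequality, $\Pr(\|w_*\|>1)\le1/4$. Fix the learner's random seed, and extend the learner arbitrarily to histories that cannot arise when $\|w_*\|\le1$.

Let $a_t\in\mathbb R^k$ and $b_t\in\mathbb R^7$ denote the actions averaged over copies. Up to a known nonnegative term, the loss is
$$\frac{qk}m\left(\frac1k\|a_t-\theta\|^2+\frac17\|b_t-y_t\|^2\right).$$
After the round, also reveal the component of $y_t$ along $b_t$, or along a fixed axis if $b_t=0$. The remaining information is
$$\|a_t-\theta\|^2/k+\nu_t,$$
where $\nu_t$ is an independent scaled $\chi^2_6$ variable. Its density is $f(x)=x^2e^{-x/\lambda}/(2\lambda^3)$ on $x>0$, with $\lambda=1/(196N)$.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt f)')^2=1/(4\lambda^2)$. Two translates $f_+,f_-$ at distance $\Delta$ therefore satisfy
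$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le\frac{\Delta^2}{4\lambda^2}.$$

Modify the learner so that it plays zero from the first round in which $\sum_t\|a_t\|^2$ would exceed $2N$. For this modified learner, let $\pi_{t,i}$ be the probability that $\theta_i>0$, given the first $t$ rounds and the other coordinates of $\theta$. This is a martingale starting at $1/2$.

Flipping $\theta_i$ shifts the observation by $\Delta$, where $\Delta^2=8a_{t,i}^2/k^3$. Write $\pi=\pi_{t-1,i}$. By Bayes' rule, the conditional variance of $\pi_{t,i}$ is
$$\pi^2(1-\pi)^2\int\frac{(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\pi(1-\pi)\int(\sqrt{f_+}-\sqrt{f_-})^2\le\frac{a_{t,i}^2}{2k^3\lambda^2}.$$
The first inequality uses $\pi(1-\pi)(\sqrt{f_+}+\sqrt{f_-})^2\le\pi f_++(1-\pi)f_-$. Summing over $t$ and $i$ gives
$$\frac1k\sum_i\mathbb E(\pi_{N,i}-\tfrac12)^2\le\frac{196^2N^3}{k^4}<0.01 .$$
Any estimate of the sign of $\theta_i$ errs with probability at least $\frac12-\mathbb E|\pi_{N,i}-\frac12|$. So the modified learner's average action has the wrong sign on an expected fraction at least $0.4$ of the coordinates.

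Let $E$ be the event that the original learner has $\sum_t\|a_t-\theta\|^2\le N/40$. On $E$ we have $\sum_t\|a_t\|^2\le2N$, so the two learners coincide. Their average action is then within squared distance $1/40$ of $\theta$, so at most a fraction $0.05$ of its signs are wrong. Hence $\Pr(E^c)\ge0.35$.

With probability at least $0.1$, we therefore have both $\|w_*\|\le1$ and total loss at least $N/(160k)$. Conditioning the prior on $\|w_*\|\le1$ gives
$$R^{\rm obl}\ge\frac N{1600k}=\Omega(\Gamma).$$

**Upper bound.** We return to the notation of Algorithm 2, and condition on the past and the current $X$.

A weighted sum $Z$ of independent uniform signs with variance $v$ satisfies $\mathbb EZ^4\le3v^2$. By the Paley–Zygmund inequality and symmetry, every real $y$ satisfies
$$\Pr\big(|y+Z|\ge|y|+\sqrt v/2\big)\ge3/32.\tag{4}$$

Let $W=s^2+|z_0|$ and $g=\|Gu\|$. Then $g^2\le\|r\|^2\le W$. Every move has $\|\delta\|\le2s$, so $\ell\le9W$. Let $\mathcal G_j$ be the expected gain of move $j$.

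*Moves 1 and 2.* For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. By (1), both moves gain at least
$$cz-c^2g^2-c^2\|X^\top\delta\|^2 .$$
In particular, $\mathcal G_1\ge\kappa|z_0|-\kappa^2g^2$.

In move 2 we have $\|X^\top\delta\|\le s$, so the gain is at least
$$cz-2c^2s^2-\kappa^2|z_0|\ \ge\ \tfrac12cz-\kappa^2|z_0|,\qquad cz=\min\left\{\frac{z^2}{4s^2},\ \kappa|z|\right\}.$$
Here $Z$ has variance $4s^2g^2$. By (4), with probability at least $3/32$,
$$|z|\ge|z_0|+sg\ge\max\{sg,g^2\}.$$
The last inequality is immediate if $g\le s$, and follows from $g^2\le s^2+|z_0|$ otherwise. On this event $cz\ge\kappa g^2$. Thus $\mathcal G_2\ge\frac3{64}\kappa g^2-\kappa^2|z_0|$, and
$$\mathcal G_1+\mathcal G_2\ge|z_0|/40.\tag{5}$$

*Move 3.* Now $\|X^\top\delta\|^2\le s^2/k$ and $|c|\le2\alpha k\tau$. Since $\tau^3k=K/8$, (1) gives
$$\mathcal G_3\ge\mathbb E[cZ]-\frac{4\alpha^2\tau^2k}{K}s^2=\mathbb E[cZ]-\frac{\alpha s^2}{80}.$$
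The coefficient $c$ is nondecreasing in $Z$. So each pair $\{Z,-Z\}$ contributes a nonnegative amount to $\mathbb E[cZ]$. In every round, then,
$$\mathcal G_1+\mathcal G_2+\mathcal G_3\ge|z_0|/40-\alpha s^2/80.\tag{6}$$

Call the round *calibrated* if $|z_0|\le\tau s^2$. In that case $s^2/2\le\|r\|^2\le3s^2/2$. Let $P$ project onto the vectors $p_i$ used in move 3. The variance of $Z$ is
$$v=4s^2\|Pr\|^2/k\le6s^4/k.$$
No clipping occurs when $|Z|\le\tau s^2$, and $k\tau^2\ge K/4\ge36$. Hence
$$\mathbb E[cZ]\ge\frac{\alpha k}{s^2}\,\mathbb E\big[Z^2\mathbf 1\{|Z|\le\tau s^2\}\big]\ge\frac{\alpha k}{s^2}\left(v-\frac{3v^2}{\tau^2s^4}\right)\ge2\alpha\|Pr\|^2 .$$

Every eigenvalue of $XX^\top$ after the $k$th is at most $1/k$. So $\|Pr\|^2\ge\|r\|^2-\zeta$, where $\zeta=(4/k)\mathbf 1\{k<m\}$. A calibrated round therefore has $\mathcal G_3\ge\alpha s^2/2-2\alpha\zeta$.

An uncalibrated round has $|z_0|/40\ge\alpha s^2/2+\alpha|z_0|$. Using (5) in calibrated rounds and (6) in the others, we obtain
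$$\mathcal G_1+\mathcal G_2+\mathcal G_3\ge\alpha W/4-2\alpha\zeta\,\mathbf 1\{\text{calibrated}\}.\tag{7}$$

Suppose only moves 1–3 are used. The total gain is at most $2K$, so summing (7) bounds the expected total loss by
$$O(K/\alpha+\zeta T)=O(K^{2/3}k^{1/3}+\zeta T).$$
Taking $k=\lceil K\min\{m,T^{3/4}\}\rceil$ proves the last claim of the theorem.

*Moves 4 and 5.* These moves limit the number of rounds in which $\zeta$ is paid. Move 4 has zero gain. It never deletes the net point nearest to $w_*$, because $\sqrt\ell\le4$ in that move and $\omega(8+\omega)\le9\omega$.

When move 5 updates, (1) shows that it gains at least
$$2\delta^\top r-\|\delta\|^2=\|r\|^2-\ell .$$
This is nonnegative, because $\|r\|\ge\|\delta\|-\sqrt\ell\ge\sqrt\ell$.

Call $w$ *accurate* if $\|X(w-w_*)\|\le\|r\|/3$. In a calibrated round, an accurate $w$ satisfies
$$\tfrac23\|r\|\le\|X(w-\mu)\|\le\tfrac43\|r\|\le2s .$$
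It therefore passes both tests in move 5 and gains at least $\frac89\|r\|^2\ge\frac49s^2$. We divide the calibrated rounds into three kinds.

- If at least half of $V$ is accurate, then $\mathcal G_5\ge\frac29s^2$, and (6) gives $\sum_j\mathcal G_j\ge\alpha W/4$.
- If $s^2<1/T$, then (6) gives $\sum_j\mathcal G_j\ge\alpha W/4-\alpha/T$.
- Otherwise, call the round *hard* and use (7).

In a hard round, more than half of the points $w\in V$ have $\|X(w-w_*)\|>s/5$. Under move 4, the quantity $\|a-Xw\|^2-\ell$ is a constant plus $2\delta^\top X(w_*-w)$. By (4), for each such $w$ its absolute value exceeds $s^2/(5\sqrt m)\ge9\omega$ with probability at least $3/32$.

Each hard round thus lowers $\ln|V|$ by at least $\frac15\cdot\frac12\cdot\frac3{32}$ in expectation. Since $V$ is never empty, the expected number of hard rounds is $O(\min\{T,d\log 2mT\})$. Summing the gains, the expected total loss is
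$$O\big(K^{2/3}k^{1/3}+\zeta\min\{d,T\}\log 2mT\big).$$

Take $k=\lceil K\Gamma^3\rceil$. The first term is $O(K\Gamma)$, and $K=O(\log 2mT)$. If $\zeta\ne0$, then $\Gamma^3<m$, so $\min\{d,T\}=\Gamma^4$ and the second term is $O(\Gamma\log 2mT)$. ∎

### C. Details of the Comparisons

The following arguments are standard. The first two use the scaling of Appendix A and start from $\mu=0$.

*Labels revealed.* Play $X\mu$ and set $\mu\leftarrow\mu+X^\top r$. This lowers $\|u\|^2$ by at least $\|r\|^2$, so the total loss is at most 1, as in [4]. The example $w_*=\pm e_1$ shows that this is optimal.

*Two evaluations.* For a vector $\sigma$ of uniform signs and an arbitrarily small $h>0$, the losses at $X\mu$ and $X\mu+h\sigma$ reveal $\sigma^\top r$. Set $\mu\leftarrow\mu+\frac13(\sigma^\top r)X^\top\sigma$. Cauchy–Schwarz and the fourth moment bound give
$$\mathbb E\big[(\sigma^\top r)^2\|X^\top\sigma\|^2\big]\le3\|r\|^2 .$$
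So $\|u\|^2$ falls by at least $\|r\|^2/3$ in expectation, and $\mathbb E\sum_t\|r_t\|^2\le3$. Both evaluations together cost at most $6+mh^2T$ in expectation.

*Features hidden.* Let $w_*$ be uniform on the unit sphere, and let every row equal $w_*$. A query $w_t$ with $\|w_t\|\le2$ has loss $(1-w_t^\top w_*)^2$. Reveal $w_t^\top w_*$ after each round.

By rotational symmetry, the posterior mean of $w_*$ before round $t$ is its projection onto the span of the earlier queries. This projection has expected squared norm at most $(t-1)/d$. For $t\le1+d/16$, it follows that $\mathbb E\,w_t^\top w_*\le1/2$, so the expected loss is at least $1/4$. The expected total loss is therefore $\Omega(\min\{d,T\})$.
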